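# THE TRADE-OFF BETWEEN ITERATIONS AND STORAGE IN IMPLICIT ENUMERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas' additive algorithm discards its partial results soon after obtaining them. We ask how much can be gained by keeping them. The procedures considered branch on single variables by any rule, use any stop signal implied by the linear relaxation, and store up to $S=2^{\sigma n}$ subproblems whose proofs may be reused. For backtracking procedures the worst-case number of nodes is determined up to a factor $2^{o(n)}$. It is $\max(2^n/S,\,2^{n/2})$ for zero-one programs with one or two inequality constraints, and $\max(2^n/\sqrt S,\,2^{2n/3})$ for three or four. If nodes may be treated in any order, subexponential storage still leaves $2^{n-o(n)}$ nodes. With unlimited storage, the base of the exponential tends to 2 as the fixed number of constraints grows. The hard problems are random, with coefficients of $O(n)$ digits. Cuts obtained by integer rounding are not covered.

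---

THE ADDITIVE algorithm of Balas [1] follows some branches of the tree of all $2^n$ zero-one vectors and abandons the others at certain stop signals. Balas counted its small storage requirement among its merits, and identified the growth of the number of iterations with $n$ as the main question about it. Jeroslow [2] showed that this growth is exponential under any branching rule. His example, however, becomes easy once solved subproblems are remembered. This raises the question of what a given amount of storage can buy.

Several lower bounds allow some memory. Chvátal [3] proved that random knapsack problems require $2^{n/10}$ steps from procedures combining branch-and-bound, dominance and divisibility tests. Jukna and Schnitger [4] proved an exponential bound for a class with memoization and more powerful bounding rules. Alekhnovich et al. [5] obtained $\Omega(2^{n/2}/\sqrt n)$, improved in [6], for procedures that see the data one item at a time. The procedures studied here see all the data in advance.

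A second line of work concerns decision diagrams for one inequality. Hosaka et al. [7] showed that the worst-case size is of order $2^{n/2}$ when the order of the variables is prescribed. For the best order they proved $2^{\Omega(\sqrt n)}$, a bound that de Colnet [8] extended to more general representations.

None of these results limits the storage separately from the time. In propositional logic, caching was studied in [9], and Beame, Beck and Impagliazzo [10] proved trade-offs for resolution with superlinear storage. We know of no earlier matching bounds for implicit enumeration over the whole range of exponential storage.

## BASIC IDEAS AND OUTLINE OF THE ARGUMENT

Consider one equation. Following Horowitz and Sahni [11], we may tabulate the $S$ subset sums of the last $\log_2S$ coefficients and enumerate the other variables. This takes about $2^n/S$ steps when $S\le2^{n/2}$. One might hope to do better by choosing the branching variables adaptively and by continually replacing the stored subproblems. We show that under backtracking this does not change the exponent.

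The argument has three parts.

(a) For random coefficients, *every* large set of free variables has very dense subset sums. Two partial solutions can therefore share a stored proof only if their sums almost coincide.

(b) A subproblem stored long before it is used must have anticipated many later values of the variables. With only $S$ subproblems stored, this is improbable.

(c) A subproblem stored shortly before it is used requires a near-coincidence among the recently fixed coefficients. No branching rule can make this probable.

For more constraints we use several equations, arranged so that the search cannot tell until late which of them will decide the outcome.

## DEFINITIONS AND NOTATION

A *system* consists of $m$ inequalities $Ax\le b$, with integer data, in zero-one variables $x_j$, $j\in N=\{1,\dots,n\}$. All our systems have no zero-one solution. Proving that $z^*$ is the minimum of $cx$ under $m-1$ constraints means refuting such a system, with $cx\le z^*-1$ as its last row. Let $K$ be the set of real solutions in the cube.

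A *diagram* is an acyclic directed graph with one root, subject to the following conditions.

- Each node other than a sink is labeled by a variable and has two outgoing arcs, one for each value.
- No variable occurs twice on a path.
- Each sink carries a *stop signal*: a linear inequality that is valid on $K$ and violated by every binary vector whose path ends there.

Consequently,

$$\text{if } x \text{ and } x' \text{ reach the same sink, the segment } [x,x'] \text{ misses } K. \tag{1}$$

A *search* constructs a diagram, starting with the root in its *store*. Each step takes an undrawn arc of a stored node. It draws that arc either to a new node, which enters the store, or to a node currently in the store. A node may be discarded once its outgoing arcs are drawn. It never returns, so a subproblem solved again counts as a new node.

The *length* $T$ of the search is the number of nodes. Its *storage* $S$ is the largest size of the store. It is a *backtracking* search if each step uses the most recently created node that has an undrawn arc. All choices, including what to discard, are free of charge and may use full knowledge of the system.

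A run of the additive algorithm gives a backtracking search with $O(n)$ nodes per iteration. Introducing a variable draws a 1-arc, and its cancellation corresponds to the 0-arc. The feasibility tests and the tests against the ceiling use single rows as stop signals. The definition also admits surrogate constraints, linear programming bounds, and dominance between partial solutions with the same free variables.

All paths below start at the root. We identify a path with the partial assignment it makes, and its *depth* is its number of arcs. The arcs that created nodes form a tree, whose paths we call *original*. Each node has exactly one original path. Logarithms are to base 2.

## STATEMENT OF THE RESULTS

Throughout, $m\ge2$ and $\sigma>0$ are fixed, $d=\lfloor m/2\rfloor$, and $n\to\infty$. The *worst-case length* of a class of searches is the maximum, over systems of $m$ inequalities, of the least length of a search in the class.

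**THEOREM 1.** *For $2\le m\le5$, the worst-case length of backtracking searches with storage at most $2^{\sigma n}$ is $2^{\tau n+o(n)}$, where*

$$\tau=\max\Big\{1-\frac\sigma d,\ \frac d{d+1}\Big\}.$$

*The upper bound holds for every fixed $m\ge2$.*

**THEOREM 2.** *For searches in any order and with unlimited storage, the worst-case length $T$ satisfies*

$$\frac{\sqrt d}{\sqrt d+1}-o(1)\ \le\ \frac{\log T}{n}\ \le\ \frac d{d+1}+o(1).$$

**THEOREM 3.** *There is an absolute constant $c_0$ such that, for $m=2$, $0<\sigma\le\frac12$ and large $n$, the worst-case length of searches in any order with storage at most $2^{\sigma n}$ is at least $2^{(1-c_0\sigma\log(1/\sigma))n}$.*

REMARK I. The lower bounds also hold for minimization under $m-1$ constraints. Take the left side of one row of a hard system as the objective. The system that must then be refuted has a relaxation containing $K$, so its stop signals are valid for the hard system. For $m=2$ this is a knapsack problem.

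REMARK II. For $m=2$ our hard system is one equation. A decision diagram computing the sign of its residual is a diagram in our sense. Hence some threshold functions require read-once decision diagrams of size $2^{n/2-o(n)}$, even if each path chooses its own order of variables. This matches the exponent of the upper bound in [7].

## THE HARD SYSTEMS

For the lower bounds we change variables so that $x_j\in\{-1,1\}$. Partial assignments are extended by zeros in inner products and differences.

For $d\ge2$, divide $N$ into *classes* $N_1,\dots,N_{d-1}$ whose sizes differ by at most one. Put

$$y_i=\sum_{j\in N_i}\frac{1+x_j}2-\Big\lfloor\frac{|N_i|}2\Big\rfloor,\qquad t_i=1-y_i\quad(i<d),\qquad t_d=\sum_{i<d}y_i.$$

For $d=1$, put $t_1=0$ and regard $N$ as the only class. A *class sum* of an assignment is the sum of its entries in one class.

Choose $a^1,\dots,a^d$ independently and uniformly from $[0,1]^n$. The system $\Sigma_d$ consists of the $2d$ inequalities

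$$-2n^2t_i(x)\le a^i\cdot x\le2n^2t_i(x)\qquad(i=1,\dots,d). \tag{2}$$

For odd $m$ we repeat one row.

With probability $1-o(1)$ we have $|a^i\cdot x|>4^{-n}$ for all $i$ and all sign vectors $x$. Assume this. A solution would need every integer $t_i$ to be positive, whereas $\sum_it_i=d-1$. So there is no solution.

Say that $x$ *selects* $i$ if $t_i(x)=0$ and $t_k(x)=1$ for all $k\ne i$. If $x$ selects $i$, then $x$ and $x'$ reach different sinks in each of the following cases.

**(C1)** $x'$ also selects $i$, and $a^i\cdot x$ and $a^i\cdot x'$ have opposite signs.

**(C2)** $t_i(x')\ge1$.

In the first case, the point of $[x,x']$ at which the $i$th form vanishes satisfies (2). In the second, the point $x+(x'-x)/(2n)$ has $t_i\ge1/(2n)$ and all other $t_k\ge\frac12$, so it satisfies (2). Both assertions thus follow from (1).

The proofs use (2) only through (C1) and (C2). These remain valid when the weights are rounded down to multiples of $8^{-n}$, since no sign changes. The hard systems can therefore be written with integers of $O(n)$ digits. We carry out the analysis with the unrounded weights.

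## PROOFS OF THE BOUNDS

We need four lemmas. Call a diagram *complete* if every path to a sink fixes all the variables and all paths to a node $v$ fix the same set $U(v)$.

**LEMMA 1.** *A search of length $T$ and storage $S$ can be replaced by one that constructs a complete diagram, with length at most $4nT$ and storage at most $S+n+1$. Backtracking is preserved.*

*Proof.* Let $V(v)$ be the set of labels of $v$ and its descendants. On an arc $u\to v$, where $u$ has label $j$, insert a chain of nodes labeled by $V(u)\setminus(V(v)\cup\{j\})$. Both arcs of each inserted node lead to the next node. Treat the variables absent from the diagram in the same way above the root. Every path to $v$ now fixes $N\setminus V(v)$, and every vector reaches its former sink.

In a general search, draw each chain at once. In a backtracking search, draw its first arcs on the way down and its second arcs on the way back, retaining the chain and $v$ meanwhile. In both cases the additional stored nodes lie on one path. ∎

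Let $\varepsilon>0$ and $0<\kappa<\frac12$ be constants with $H(\kappa)+2\kappa\le\varepsilon/2$, where $H$ is the binary entropy. Call a vector in $\{0,\pm1,\pm2\}^n$ *thin* if it has at most $\kappa n$ nonzero entries. There are at most $2^{\varepsilon n/2}$ thin vectors.

For a nonempty $I\subseteq\{1,\dots,d\}$ and a number $\rho$, an *$(I,\rho)$-relation* is a vector $w\in\{0,\pm1\}^n$ with $|a^i\cdot w|\le2^{-\rho}$ for all $i\in I$.

**LEMMA 2.** *Let $h=|I|\rho-\varepsilon n\ge0$. There is a constant $C=C(\varepsilon)$ such that, with probability $1-o(1)$, the $(I,\rho)$-relations have the following properties.*

*(a) The difference of two distinct relations is not thin. In particular, a nonzero relation has more than $\kappa n$ nonzero entries.*

*(b) For every $W\subseteq N$ with $|W|\le h$ and every $p\in\{\pm1\}^W$, at most $C$ relations $w$ satisfy $w_j\in\{0,p_j\}$ on $W$ and have at most $\kappa n$ nonzero entries outside $W$.*

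*(c) Suppose that a family of assignments with a common domain agree outside a set of size at most $h$, and that half the difference of any two is a relation. Then the family has at most $C$ members.*

*Proof.* If $w_1,\dots,w_\ell$ are linearly independent integer vectors, then

$$\Pr\big[\,|a^i\cdot w_k|\le\delta\text{ for all }k\,\big]\le(2\delta)^\ell. \tag{3}$$

To see this, choose $\ell$ coordinates giving a nonzero determinant, which has absolute value at least 1, and condition on the other weights.

By (3), assertion (a) fails with probability at most $2^{\varepsilon n/2}(2^{2-\rho})^{|I|}=o(1)$.

For (b), put $\ell=\lceil4/\varepsilon\rceil$. There are at most $3^n$ pairs $(W,p)$, each with at most $2^{h+\varepsilon n/2}$ candidates $w$. The probability that some pair has $\ell$ independent relations among its candidates is at most

$$3^n\big(2^{h+\varepsilon n/2}\,2^{(1-\rho)|I|}\big)^\ell\le2^{d\ell}(3/4)^n.$$

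A subspace of dimension below $\ell$ contains at most $C=3^\ell$ vectors of $\{0,\pm1\}^n$. This proves (b).

For (c), fix one member $p$ and apply (b) to the vectors $(p-p')/2$. ∎

Lueker [12] proved that random subset sums are exponentially dense. We need the sharp exponent, simultaneously for all sets of variables that a search might leave free.

**LEMMA 3.** *Fix $\varepsilon>0$ and let $0\le\rho\le n$. With probability $1-o(1)$ the following holds for every $i$ and every $V\subseteq N$ with $|V|\ge\rho+\varepsilon n$. Let $g_k$ be the class sums of some assignment to $V$, with all $|g_k|\le2n^{2/3}$, and let $|z|\le2n^{2/3}$. Then some $x\in\{\pm1\}^V$ has class sums $g_k$ and satisfies*

$$|a^i\cdot x-z|\le2^{-\rho-2}.$$

*Proof.* Write $a=a^i$ and $\delta=2^{-\rho-3}$. In each class, give $|g_k|$ variables of $V$ the sign of $g_k$. It then suffices to treat sets $V$ of size at least $\rho+\varepsilon n/2$ that meet every class in an even number of variables, with all $g_k=0$ and $|z|\le n^{3/4}$. Apart from one application of Lemma 2, common to all $V$, we bound the failure probability for each $V$ by $O(4^{-n})$. A union bound then finishes the proof.

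Divide $V$ into pairs within classes, independently of the weights. Let $V_0$ consist of $\lceil\rho/2\rceil+2$ pairs, and put $\nu=|V_0|$. At least $\varepsilon n/5$ pairs remain. Each will receive opposite signs and so contribute $\pm f$, where $f$ is the difference of its two weights. These differences are independent, lie in $[-1,1]$, and have density at most 1.

For a constant $0<c\le\varepsilon/20$, put $L=\lfloor cn\rfloor$. Designate $L$ of the remaining pairs as *spreading* pairs and $L$ as *filling* pairs. The others, at least $k_0=\lceil\varepsilon n/10\rceil$ in number, are *steering* pairs. The probability that $\sum|f|\le4cn$ over the steering pairs is at most $(8cn)^{k_0}/k_0!$. Choose $c$ so small that this is at most $4^{-n}$. Next choose a constant $0<\lambda<\frac14$ with $(4\lambda)^{L/2}\le8^{-n}$ for large $n$.

*Step 1: an initial set.* By Hoeffding's inequality, at least $2^\nu/(2(n+1)^d)$ assignments to $V_0$ have zero class sums and $|a\cdot x|\le n^{2/3}$. Let $A_0$ be the closed $\delta$-neighborhood of their values $a\cdot x$.

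Let $\eta>0$ be a constant, to be chosen in Step 2. Apply Lemma 2(c) with $I=\{i\}$, with $\eta$ for $\varepsilon$, and with $\nu+\eta n$ for $\rho$. It shows that an interval of length $2^{-\nu-\eta n}$ contains the values of only boundedly many of these assignments. This length is less than $\delta$, so such an interval lies in $A_0$ if it contains a value. Hence the measure of $A_0$ satisfies

$$|A_0|\ge2^{-2\eta n}. \tag{4}$$

*Step 2: spreading.* For the successive spreading differences put $A_l=(A_{l-1}+f_l)\cup(A_{l-1}-f_l)$. Call a set *full* if it covers some interval $[s-10,s+10]$ except for measure at most $\lambda$.

For a finite union $A$ of bounded intervals of positive length, put $\psi(t)=|(A+t)\setminus A|/|A|$. This function is continuous, even and subadditive. We claim that there is a constant $\beta=\beta(\lambda)>0$ such that, whenever $A$ is not full, the set

$$G=\{t\in[-2,2]:\psi(t)\le\beta\}$$

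has measure at most $\lambda$.

Suppose that $|G|>\lambda$, and let $\theta=\max G\ge\lambda/2$. The image of $G\cap[0,\theta]$ in the circle $\mathbb R/\theta\mathbb Z$ has normalized measure at least $\lambda/4$. Raikov's inequality [13] states that nonempty closed subsets of a circle satisfy $\mu(X+Y)\ge\min\{1,\mu(X)+\mu(Y)\}$, where $\mu$ is normalized measure. So the sums of $k_1=\lceil4/\lambda\rceil$ elements of $G\cap[0,\theta]$ cover the circle.

Every $t\in[-10,10]$ is thus such a sum plus $j\theta$, for an integer $j$ with $|j|\le k_1+20/\lambda$. It follows that $\psi(t)\le(2k_1+20/\lambda)\beta$. Choose $\beta$ to make this bound $\lambda/20$. Then

$$\frac1{|A|}\int_A\big|[s-10,s+10]\setminus A\big|\,ds=\int_{-10}^{10}\psi(t)\,dt\le\lambda,$$

so $A$ is full. This proves the claim.

Say that stage $l$ *fails* if $A_{l-1}$ is not full and $|A_l|\le(1+\beta)|A_{l-1}|$. With $\psi$ formed from $A_{l-1}$, we have $|A_l|=(1+\psi(2f_l))|A_{l-1}|$. By the claim, each stage fails with conditional probability at most $\lambda$. The probability of at least $L/2$ failures is therefore at most $2^L\lambda^{L/2}\le8^{-n}$.

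Suppose that fewer stages fail and that $A_L$ is not full. Then no $A_l$ is full, and (4) gives $|A_L|\ge(1+\beta)^{L/2}2^{-2\eta n}$. Choose $\eta$ so small that this grows exponentially. It contradicts $A_L\subseteq[-n-1,n+1]$. Hence $A_L$ is full around some $s$, and necessarily $|s|\le n^{2/3}+L+11$.

*Step 3: filling.* Take a grid of spacing $\delta$ in $[s-5,s+5]$. It has $O(2^n)$ points. For a grid point $u$ and a filling difference $f$, the probability that $u+2f\notin A_L$ is at most $\lambda$. Except with probability $O(2^n\lambda^L)=O(4^{-n})$, every grid point $u$ therefore has a filling difference $f$ with $u+2f\in A_L$.

*Step 4: steering.* Let $F$ be the sum of the filling differences. For large $n$ we have $|z-F-s|\le4cn$. Changing the steering signs one at a time moves their total from $-\sum|f|$ to $\sum|f|$ in steps of at most 2. So some steering total $F'$ satisfies $|z-F-F'-s|\le1$.

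Choose a grid point $u$ within $\delta$ of $z-F-F'$, and choose $f$ as in Step 3. Some total $F''$ of $V_0$ and the spreading pairs lies within $\delta$ of $u+2f$. The total $F''+(F-2f)+F'$ is attained with zero class sums and lies within $2\delta$ of $z$. ∎

Call a path $p$ *central* if all its class sums and all the numbers $a^i\cdot p$ have absolute value at most $n^{2/3}$. Along the path of a uniformly random $x$, these quantities are martingales with increments bounded by 1. By Azuma's inequality, in any diagram,

$$\Pr[\text{some prefix of the path of }x\text{ is not central}]=O\big(ne^{-n^{1/3}/2}\big). \tag{5}$$

**LEMMA 4.** *Assume the conclusion of Lemma 3. In a complete diagram for $\Sigma_d$, let $p$ be a central path of depth at most $n-\rho-\varepsilon n$, and let $p'$ be a path to the same node.*

*(a) Suppose that some completion of $p$ selects $i$. If $d\ge2$, suppose also that $p$ and $p'$ have equal class sums. Then $|a^i\cdot(p-p')|\le2^{-\rho}$.*

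*(b) If $d\le2$, then $(p-p')/2$ is a $(\{1,\dots,d\},\rho)$-relation.*

*Proof.* (a) For $d\ge2$, the given completion has class sums $g_k$ on the free variables with $|g_k|\le n^{2/3}+2$. Every assignment to the free variables with these sums completes both $p$ and $p'$ to vectors selecting $i$. For $d=1$ every vector selects 1, and we take $g_1\in\{0,1\}$ of the appropriate parity.

Apply Lemma 3 with $z=-a^i\cdot p\pm2^{-\rho-1}$. It gives assignments $x^+,x^-$ to the free variables with

$$0<a^i\cdot(p+x^+)<2^{-\rho},\qquad -2^{-\rho}<a^i\cdot(p+x^-)<0.$$

Replacing $p$ by $p'$ does not change the sinks reached. By (C1) it changes neither sign, and (a) follows.

(b) For $d=1$ this follows from (a). For $d=2$ there is one class, and it has at least $\varepsilon n$ free variables. So $p$ has completions selecting 1 and completions selecting 2. If $p'$ had a larger class sum, a completion of $p$ selecting 2 would contradict (C2). If $p'$ had a smaller one, a completion selecting 1 would do so. The sums are thus equal, and (a) applies to both indices. ∎

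*Proof of Theorem 1, lower bound.* We may assume that $\sigma\le d/(d+1)$, because storage never exceeds length. Fix a small $\varepsilon>0$ and a corresponding $\kappa$, and put

$$I=\{1,\dots,d\},\qquad\rho=\frac{(\sigma+2\varepsilon)n}d,\qquad h=(\sigma+\varepsilon)n,\qquad D=\lfloor n-\rho-\varepsilon n\rfloor.$$

Fix weights satisfying Lemmas 2 and 3. Take a backtracking search of length $T$ and storage at most $2^{\sigma n}$, and apply Lemma 1. The new storage is at most $S'=2^{\sigma n}+n+1$.

We shall show that, for a uniformly random $x$, the prefix of depth $D$ is original with probability $1-o(1)$. There are at most $4nT$ original paths, so this gives

$$T\ge2^D/(8n). \tag{6}$$

Since $\varepsilon$ is arbitrary, the bound follows.

By (5), we may disregard vectors with a noncentral prefix. Suppose that the prefix of depth $D$ is not original. Let $q$ be the shortest nonoriginal prefix, $v$ its end, and $p$ the original path to $v$. Let $u$ be the node at which $p$ and $q$ first separate.

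Under backtracking, when an arc creates a node, all arcs leaving that node and its descendants in the tree of original paths are drawn before any further arc leaving an older node. If the arc of $q$ at $u$ were drawn first, all of $q$ would be drawn before $v$ existed, which is impossible. So the arc of $p$ is drawn first, and $v$ is created before the second arc at $u$ is drawn. As $v$ has yet to receive the last arc of $q$,

$$v\text{ is in the store when the second arc at }u\text{ is drawn.} \tag{7}$$

*Case 1: $|U(v)\setminus U(u)|>h$.* Condition on a prefix of $x$ ending at $u$. By (7) there are at most $S'$ candidates for $v$. For each, choose $W\subseteq U(v)\setminus U(u)$ of size $\lfloor h\rfloor$, and condition further on all values outside $W$. By Lemmas 4(b) and 2(c), at most $C$ assignments to $W$ lead to $v$ by a central path. Summing over the depth of $u$, this case has probability at most

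$$nS'C\,2^{-\lfloor h\rfloor}=o(1).$$

*Case 2: $|U(v)\setminus U(u)|\le h$.* By Lemma 4(b), $w=(q-p)/2$ is a nonzero relation. It agrees with $x$ on its support, and its support lies among the last $\lfloor h\rfloor$ variables fixed by $q$.

Put $k=\lfloor\kappa n\rfloor$. By Lemma 2(a), some prefix $q_0$ of $q$ leaves exactly $k$ variables of this support free. The rest of the support lies among the last $\lfloor h\rfloor$ variables fixed by $q_0$. By Lemma 2(b), any given $q_0$ admits at most $C$ relations of this kind. Conditional on $q_0$, each agrees with $x$ on its $k$ free coordinates with probability $2^{-k}$. This case therefore has probability at most $nC2^{-k}=o(1)$. ∎

*Proof of Theorem 1, upper bound.* We return to zero-one variables. The construction combines the table of [11] with the idea of attaching a range of right-hand sides to a node, used for one inequality in [14].

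We use the following fact [15]. For fixed $m$, a set of $M$ points in $\mathbb R^m$, no two sharing a coordinate value, has $O(M^{\lfloor m/2\rfloor})$ maximal empty orthants $\{z:z<u\}$. Components of $u$ may be $+\infty$.

Let $Z_k$ be the set of subset sums of the last $k$ columns of $A$. Call $y\in(\mathbb Z\cup\{+\infty\})^m$ *$k$-infeasible* if no $z\in Z_k$ satisfies $z\le y$. Increase the coordinates of the points of $Z_k$ by distinct amounts in $(0,\frac12)$. If $y$ is $k$-infeasible, the orthant $\{z:z<y+\frac12\mathbf 1\}$ contains no perturbed point. It lies in a maximal empty orthant with some corner $u$, and $\lfloor u-\frac12\mathbf 1\rfloor$ is $k$-infeasible and at least $y$. Thus there is a list $Y_k$ of $O(2^{dk})$ $k$-infeasible vectors that dominates all $k$-infeasible vectors.

Form a table with one node for each $y\in Y_k$, $0\le k\le R$. For $k\ge1$, label the node by $j=n-k+1$. If $A_j$ is the corresponding column, then $y-\xi A_j$ is $(k-1)$-infeasible for $\xi=0,1$. Send the $\xi$-arc to a member of $Y_{k-1}$ dominating this vector. For $k=0$, some component of $y$ is negative, and the corresponding row serves as the stop signal.

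Enumerate the first $n-R$ variables by a tree. Send each final arc to a member of $Y_R$ dominating its slack vector. From there on the true slack never exceeds the vector of the current node, so the stop signals are valid. Delete unreachable nodes.

A backtracking search that retains the table nodes has length $O(2^{n-R}+2^{dR})$ and storage $O(2^{dR}+n)$. Take $R$ smaller by a suitable constant than $\lfloor n\min\{\sigma/d,\,1/(d+1)\}\rfloor$. ∎

*Proof of Theorem 2.* The upper bound has just been proved. For the lower bound put $\gamma=1/(1+\sqrt d)$, so that

$$\big(1+(d-1)\gamma\big)\gamma=1-\gamma. \tag{8}$$

Let $\rho=(\gamma+\varepsilon)n$ and $D=\lfloor n-\rho-\varepsilon n\rfloor$. Fix weights satisfying Lemma 3, and Lemma 2 for every nonempty $I$. Apply Lemma 1.

At least a fraction $(n+1)^{-d}$ of all vectors select $d$. By (5), at least $2^D/(2(n+1)^d)$ paths of depth $D$ are central and have a completion selecting $d$. Call these paths *good*.

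Fix a node of depth $D$. Let $I$ consist of $d$ and of those $i<d$ for which $N_i$ has more than $n^{2/3}+1$ free variables. At least $(\gamma+2\varepsilon)n$ variables are free, and the classes have nearly equal sizes. Hence $|I|\ge1+(d-1)\gamma$ for large $n$, and (8) gives $|I|\rho-\varepsilon n\ge D$.

Take a good path to this node and a completion selecting $d$. For $i\in I\setminus\{d\}$, the free entries in $N_i$ sum to at most $n^{2/3}+1$, so one of them is $-1$. Reversing it gives a completion selecting $i$.

By Lemma 4(a), half the difference of two good paths to the node with equal class sums is therefore an $(I,\rho)$-relation. By Lemma 2(c), at most $C(n+1)^d$ good paths reach the node. Thus $T\ge2^D/n^{O(1)}$, and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 3.* By enlarging $c_0$ we may assume that $\sigma$ is small. Take $d=1$ and

$$\kappa=5\sigma,\quad\varepsilon=2H(\kappa)+4\kappa,\quad\rho=\varepsilon n,\quad k=\lfloor\kappa n/4\rfloor,\quad D=\lfloor n-\rho-\sigma n\rfloor.$$

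Fix weights satisfying Lemma 2, and Lemma 3 with $\sigma$ in place of $\varepsilon$. Apply Lemma 1 and define $S'$ as before. Since $\varepsilon=O(\sigma\log(1/\sigma))$, it again suffices to show that the prefix of depth $D$ is original with probability $1-o(1)$. Statement (7) is no longer available.

Let $r$ be an original path. Let $r'$ be the original path of a node that is in the store just after the end of $r$ is created. Say that $(r,r')$ *forecasts* a relation $w$ if

- $w_j=(r_j-r'_j)/2$ on the variables fixed by both paths;
- $r$ leaves exactly $k$ variables of the support of $w$ free;
- $r'$ leaves at most $k$ of them free.

Two relations forecast by the same pair differ in at most $4k\le\kappa n$ coordinates, so by Lemma 2(a) they are equal. A vector *confirms* the forecast if it extends $r$ and agrees with $w$ on those $k$ free variables. The expected number of forecasts confirmed by a random vector is thus at most

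$$(n+1)S'2^{-k}=o(1). \tag{9}$$

Suppose that all prefixes of $x$ are central and that its shortest nonoriginal prefix $q$ has depth at most $D$. Let $p$ be the original path to the end $v$ of $q$. By Lemma 4(b), $w=(q-p)/2$ is a nonzero relation. By Lemma 2(a), there are prefixes $q_0$ of $q$ and $p_0$ of $p$ that each leave exactly $k$ variables of its support free. Both are original.

Suppose first that the end of $q_0$ is created no earlier than the end of $p_0$. At that moment, consider the last node of $p$ already created. Either it has an undrawn arc, or it is $v$ and has yet to receive the last arc of $q$. In both cases it is stored. Its original path and $q_0$ yield a forecast of $w$, with $r=q_0$, and $x$ confirms it.

Suppose instead that the end of $p_0$ is created later. At that moment $v$ does not exist. The last node of $q$ already created therefore has an undrawn arc and is stored. Its original path and $p_0$ yield a forecast of $-w$, with $r=p_0$. The sign vector $x'=x-2w$, which extends $p$, confirms this forecast. Moreover, $x'$ and the forecast determine $x$.

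The probability of each case is thus bounded by (9). Together with (5), this proves (6) and the theorem. ∎

## SOME REMARKS ON THE SCOPE OF THE BOUNDS

The lower bounds charge nothing for choosing a variable, solving a linear program, or recognizing that a stored proof applies again. They count a stored subproblem as one unit, however large its proof. No improvement of these operations can therefore change the exponents of Theorem 1.

The bounds concern enumeration, and other methods do better. For one equation, Schroeppel and Shamir [16] use time $2^{n/2+o(n)}$ and storage $2^{n/4+o(n)}$, and recent preprints [17] report further improvements. With that storage, every backtracking search on our instances needs $2^{3n/4-o(n)}$ nodes. Rounded cuts, general disjunctions, and forms of learning that branch twice on one variable along a path lie outside our definition.

Two gaps remain. For $m\ge6$ we have not determined the exact exponent, even with unlimited storage. For searches in arbitrary order we do not know whether the factor $\log(1/\sigma)$ in Theorem 3 is necessary.

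## NUMERICAL EXAMPLES

*Example 1.* Consider the equation

$$10x_1+12x_2+14x_3+4x_4+6x_5=25$$

in zero-one variables. The last two variables produce the sums $0,4,6,10$. Five table nodes therefore cover all unattainable residuals: those below 0, those from 1 to 3, the value 5, those from 7 to 9, and those above 10.

The first three variables leave the residuals $25,15,13,11,3,1,-1,-11$, which use only three of these nodes. The residuals 3 and 1 share a node, although neither slack vector dominates the other. The reuse allowed here is thus stronger than a dominance test.

*Example 2.* Tableau I gives the limit of $(\log T)/n$ for worst-case backtracking, according to Theorem 1.

**TABLEAU I**

| Constraints besides the objective | $S=2^{n/10}$ | $S=2^{n/4}$ | $S=2^{n/2}$ | Unlimited |
|---|---|---|---|---|
| 1 or 2 | 9/10 | 3/4 | 1/2 | 1/2 |
| 3 or 4 | 19/20 | 7/8 | 3/4 | 2/3 |

With 17 constraints besides the objective, Theorem 2 gives problems that require $2^{3n/4-o(n)}$ nodes, whatever the storage and the order of search.

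## REFERENCES

1. E. Balas, "An Additive Algorithm for Solving Linear Programs with Zero-One Variables," *Opns. Res.* **13**, 517–546 (1965).
2. R. G. Jeroslow, "Trivial Integer Programs Unsolvable by Branch-and-Bound," *Math. Programming* **6**, 105–109 (1974).
3. V. Chvátal, "Hard Knapsack Problems," *Opns. Res.* **28**, 1402–1411 (1980).
4. S. Jukna and G. Schnitger, "Yet Harder Knapsack Problems," *Theoret. Comput. Sci.* **412** (2011).
5. M. Alekhnovich, A. Borodin, J. Buresh-Oppenheim, R. Impagliazzo, A. Magen, and T. Pitassi, "Toward a Model for Backtracking and Dynamic Programming," *Comput. Complexity* **20** (2011).
6. X. Li, T. Liu, H. Peng, H. Sun, and J. Zhu, "Improved Exponential Time Lower Bound of Knapsack Problem under BT Model," arXiv:cs/0606064.
7. K. Hosaka, Y. Takenaga, T. Kaneda, and S. Yajima, "Size of Ordered Binary Decision Diagrams Representing Threshold Functions," *Theoret. Comput. Sci.* **180**, 47–60 (1997).
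8. A. de Colnet, "A Lower Bound on DNNF Encodings of Pseudo-Boolean Constraints," arXiv:2101.01953.
9. P. Beame, R. Impagliazzo, T. Pitassi, and N. Segerlind, "Formula Caching in DPLL," *ACM Trans. Comput. Theory* **1** (2010).
10. P. Beame, C. Beck, and R. Impagliazzo, "Time-Space Trade-offs in Resolution: Superpolynomial Lower Bounds for Superlinear Space," *SIAM J. Comput.* **45** (2016).
11. E. Horowitz and S. Sahni, "Computing Partitions with Applications to the Knapsack Problem," *J. ACM* **21**, 277–292 (1974).
12. G. S. Lueker, "Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems," *Random Structures and Algorithms* **12**, 51–62 (1998).
13. D. A. Raikov, "On the Addition of Point-Sets in the Sense of Schnirelmann," *Mat. Sbornik* **5**, 425–440 (1939).
14. I. Abío, R. Nieuwenhuis, A. Oliveras, E. Rodríguez-Carbonell, and V. Mayer-Eichberger, "A New Look at BDDs for Pseudo-Boolean Constraints," *J. Artificial Intelligence Res.* **45**, 443–480 (2012).
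15. H. Kaplan, N. Rubin, M. Sharir, and E. Verbin, "Efficient Colored Orthogonal Range Counting," *SIAM J. Comput.* **38**, 982–1011 (2008).
16. R. Schroeppel and A. Shamir, "A $T=O(2^{n/2})$, $S=O(2^{n/4})$ Algorithm for Certain NP-Complete Problems," *SIAM J. Comput.* **10**, 456–464 (1981).
17. OpenAI, "A Low-Space Algorithm for Worst-Case Subset Sum" and "Subset Sum in Time $O(2^{0.49n})$," preprints, github.com/openai/math (2026).
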